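# Adaptive Conformal Inference with Finite Intervals Under Delayed Feedback: A Minimax Delay-to-Memory Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive Conformal Inference (ACI) controls coverage on every data sequence because it is allowed to issue the whole real line. We determine what can be guaranteed when intervals must be finite and outcomes arrive $\tau$ steps late. For residuals from a stationary reversible hidden Markov model with memory length $L\le\infty$, the answer depends on one scale, $\beta=L\min\{1,\sqrt r,\,r/\alpha\}$, where $r=\tau/L$ is the delay-to-memory ratio and $\alpha$ is the target miscoverage. First, we truncate delayed ACI, with step size $\gamma$, to the range of its calibration window. If the window has length at least $C\beta/\alpha$, then with probability $1-\delta$ the number of errors on every stretch of the first $T$ steps is within $1/\gamma+2\tau+C\beta\log(2T/\delta)$ of its target. Second, we show that no procedure with finite intervals can improve the order of the window length or of the logarithmic term. Since $\beta\le\tau/\alpha$, the guarantee needs no mixing, boundedness or moment assumption. We also bound the interval score of the truncated procedure, on every sequence, by a multiple of that of the best fixed interval. The main tool is an operator inequality for the records of a reversible chain, which gives exponential concentration without a spectral gap.

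## 1 Introduction

ACI (Gibbs and Candès, 2021) lowers its nominal miscoverage level after each error and raises it after each success. El Halabi and Brandt (2026) study this recursion when a forecast can only be checked $\tau$ steps after it is issued. They prove a long-run coverage bound and propose that the effect of the delay be read through $r=\tau/L$, where $L$ is the decay time of the dependence in the residuals. Their evidence for this ratio comes from simulation, and their coverage bound does not involve $L$.

The bound cannot involve $L$, because of how it is obtained. Once the level becomes negative, ACI issues $\mathbb R$ and stops making errors, whatever the process does. A forecaster who must report a finite interval loses this protection. The experiments of El Halabi and Brandt report finite interval scores, and for their most persistent AR(1) residuals coverage falls to 0.83–0.86 against a target of 0.9. We therefore ask which coverage guarantees survive with finite intervals, and how they depend on delay and memory.

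**Related work:** Infinite intervals are a recognized weakness of ACI (Zaffran et al., 2022). Methods that update the threshold directly avoid them, but their guarantees depend on a bound on the scores (Angelopoulos et al., 2023; Bhatnagar et al., 2023). Angelopoulos et al. also use ACI clipped at the largest past score as an experimental baseline. Multi-step versions of ACI are due to Hallberg Szabadváry (2024) and Wang and Hyndman (2024). Gui et al. (2026) and Liu (2026) quantify the efficiency lost by enforcing coverage on all sequences. That requirement cannot be met by finite intervals when scores are unbounded.

A second literature bounds the coverage loss of split or rolling conformal prediction under weak dependence (Oliveira et al., 2024; Zheng and Proutiere, 2024; Barber and Pananjady, 2026; Halkiewicz, 2026; Zhai et al., 2026). Such bounds become uninformative when the memory is as long as the calibration window.

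The closest result without mixing is that of Chikina, Frieze and Pegden (2017). They prove that the initial state of a stationary reversible chain is an $\varepsilon$-outlier along its trajectory with probability at most $\sqrt{2\varepsilon}$, and that this order is sharp. We borrow their count of two-sided outliers. Their theorem concerns one time point. Combined with the ergodic theorem it limits the long-run frequency of outliers, but it does not show that outliers rarely arrive in long bursts. Finite-sample coverage requires control of those bursts.

**Contributions:**

1. **Coverage with finite intervals and without mixing.** Truncated ACI keeps an $O(1/T)$ coverage guarantee on every stretch of time, for every stationary reversible hidden Markov model, once the window has length $C\tau/\alpha^2$. When the memory is finite, $C\beta/\alpha$ suffices (Theorem 1). The update does not use $L$.

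2. **A matching converse.** No finite procedure is valid with a window shorter than $c\beta/\alpha$, and none avoids coverage deficits of order $\beta\log(1/\delta)$ (Theorem 3). The delay enters both limits only through $r$, with transitions at $r=\alpha^2$ and $r=1$.

3. **A scale-free bound on the interval score.** On every sequence, the truncated procedure is within an explicit factor of the best fixed interval (Theorem 2).

## 2 Forecasting Setup

Let $S_t=Y_t-\hat Y_t$ be the residual of a forecast made at time $t-\tau$. At that time we also issue a set $\mathcal C_t$ for $S_t$, and we later record $\mathrm{err}_t=\mathbf 1\{S_t\notin\mathcal C_t\}$. The first target is $t=1$. Residuals are available from $t_0=2-\tau-R$, so the first set is based on $R$ of them.

For a set $I$ of consecutive times, define
$$
\Delta(I)=\sum_{t\in I}(\mathrm{err}_t-\alpha),\qquad D_T=\max_{I\subseteq[1,T]}|\Delta(I)|.
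$$
The long-run coverage error is $|\Delta([1,T])|/T$. The worst local coverage error over stretches of length $n$ is at most $D_T/n$.

For $L\in[1,\infty]$, let $\mathcal P(L)$ be the class of processes $S_t=f(Z_t)$, where $(Z_t)$ is a stationary reversible Markov chain on a standard Borel space whose transition operator satisfies
$$
\|P-\Pi\|_{L^2(\pi)\to L^2(\pi)}\le e^{-1/L}. \tag{1}
$$
Here $\pi$ is the stationary law and $\Pi h=\int h\,d\pi$. Condition (1) is empty when $L=\infty$.

Appending i.i.d. noise to the state preserves reversibility and (1), so hidden Markov models with arbitrary emissions are included. For Gaussian AR(1) residuals, (1) holds with $L=-1/\log|\varphi|$. For two-state Markov switching it holds with $L=-1/\log|\lambda_2|$. These are the memory lengths used by El Halabi and Brandt, and we replace values below one by one. The class $\mathcal P(\infty)$ also contains all infinite exchangeable sequences.

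The central quantity is
$$
\boxed{\;\beta=\min\{L,\ \sqrt{\tau L},\ \tau/\alpha\}\;} \tag{2}
$$
which equals $L\min\{1,\sqrt r,r/\alpha\}$ for finite $L$. The letters $c$ and $C$ denote positive universal constants that may change between occurrences.

## 3 Online Split Conformal Prediction with Finite Intervals

The calibration window for target $t$ is $\mathcal W_t=\{t-\tau-R+1,\dots,t-\tau\}$. Let $s_{t,1}\le\dots\le s_{t,R}$ be its ordered residuals, and put
$$
J_t(j)=[s_{t,j},\,s_{t,R+1-j}],\qquad 1\le j\le\lceil R/2\rceil.
$$
Fix a truncation rank $k\le\lceil R/2\rceil$. We never issue anything wider than $J_t(k)$, which for $k=1$ is the range of the window. An outcome outside $J_t(k)$ is a *forced miss*, since no adjustment of the level could have covered it. Write
$$
F_t=\mathbf 1\{S_t\notin J_t(k)\},\qquad d=k+\tau-1.
$$

**Proposition 1.** *Let $\ell=\min\{L,R\}$ and $\omega=\min\{\ell,\sqrt{d\ell}\}$. For every process in $\mathcal P(L)$ and every $T\ge1$,*
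$$
\log\mathbb E\exp\Big(\frac{c}{k+\omega}\sum_{t=1}^TF_t\Big)\le C\Big(1+\frac TR\Big). \tag{3}
$$

Thus forced misses occur at a rate of order at most $(k+\omega)/R$, and their bursts have exponential tails on the scale $k+\omega$. This holds even when the chain has no spectral gap, in which case ordinary time averages need not concentrate at all. The proof is in Appendix A.1.

## 4 Truncated $\tau$-Delayed Adaptive Conformal Inference

### 4.1 Two Forms of the Update

Given a level $\alpha_t\in\mathbb R$, let $j_t$ be $\lfloor\alpha_t(R+1)/2\rfloor$ clipped to $[k,\lceil R/2\rceil]$. We issue $\mathcal C_t=J_t(j_t)$ if $\alpha_t<1$. As in ACI, we issue the empty set if $\alpha_t\ge1$.

Starting from $\alpha_1=\dots=\alpha_\tau=\alpha$, with $\gamma>0$, the level follows one of the recursions
$$
\text{pooled:}\quad\alpha_{t+\tau}=\alpha_{t+\tau-1}+\gamma(\alpha-\mathrm{err}_t), \tag{4}
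$$
$$
\text{interleaved:}\quad\alpha_{t+\tau}=\alpha_t+\gamma(\alpha-\mathrm{err}_t). \tag{5}
$$
Update (4) is the multi-step ACI of Hallberg Szabadváry (2024) and Wang and Hyndman (2024). Update (5) is the $\tau$-DACI of El Halabi and Brandt (2026). The interval is truncated, but the level is not. A negative level records errors that must be repaid later.

### 4.2 Boundedness of $\alpha_t$

Define the backlog of forced misses by
$$
B_t=\max_{0\le s\le t}\sum_{i=s+1}^t(F_i-\alpha).
$$
Appendix A.2 shows that, on every sequence, the pooled update satisfies
$$
-\gamma(\tau+B_t)\le\alpha_{t+\tau}\le1+\gamma\tau,\qquad t\ge0. \tag{6}
$$
The backlog is the only new term created by truncation.

### 4.3 Long-term and Local Coverage Guarantees

**Theorem 1.** *Let the residual process belong to $\mathcal P(L)$, and let $\alpha,\delta\in(0,1)$.*

*(a) Use the pooled update, put $b=k+\min\{L,\sqrt{dL},d/\alpha\}$, and assume $R\ge Cb/\alpha$. For each fixed $I$, with probability at least $1-\delta$,*
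$$
|\Delta(I)|\le\frac1\gamma+2\tau+Cb\log\frac2\delta. \tag{7}
$$
*For each $T$, with probability at least $1-\delta$,*
$$
D_T\le\frac1\gamma+2\tau+Cb\log\frac{2T}\delta. \tag{8}
$$
*When $k=1$, we have $b\le2\beta$.*

*(b) For the interleaved update with $k=1$, the same statements hold with $b=\max\{\beta,\tau\}$ and with $\tau/\gamma$ in place of $1/\gamma$.*

The proof is in Appendix A.3. With $k=1$ and $R\ge C\tau/\alpha^2$, either update satisfies, with probability at least $1-\delta$,
$$
\Big|\frac1T\sum_{t=1}^T\mathrm{err}_t-\alpha\Big|\le\frac\tau T\Big(\frac1\gamma+\frac C\alpha\log\frac2\delta\Big)
$$
for every stationary reversible hidden Markov model. This is the rate known for $\tau$-DACI, now attained by intervals whose endpoints are observed residuals.

### 4.4 Interval Score

The interval score is
$$
\mathrm{IS}([l,u],s)=u-l+\tfrac2\alpha(l-s)_++\tfrac2\alpha(s-u)_+.
$$
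A single infinite interval makes its average infinite. We score the truncated procedure by $J_t(j_t)$. When $\alpha_t\ge1$, its endpoints are the middle order statistics of the window.

**Theorem 2.** *For the pooled update, every residual sequence and every fixed interval $J$,*
$$
\sum_{t=1}^T\mathrm{IS}(J_t(j_t),S_t)\le\Big(5+\frac{\alpha R}k+\frac{4(k+4\tau+1/\gamma)}{\alpha R}\Big)\sum_{t=t_0}^T\mathrm{IS}(J,S_t). \tag{9}
$$

The proof is in Appendix B. Theorems 1 and 2 apply to the same procedure.

- If $R\ge C(L+\tau+1/\gamma)/\alpha$ and $k=\lfloor c\alpha R\rfloor$, then Theorem 1(a) applies and the factor in (9) is a universal constant.
- If $R\ge C(\tau+1/\gamma)/\alpha^2$ and $k=\lfloor c\alpha^2R\rfloor$, then Theorem 1(a) applies for every $L$ and the factor is $O(1/\alpha)$.

## 5 The Effect of Delay Across Residual Regimes

### 5.1 Lower Bounds for All Finite Procedures

**Problem setup:** A *finite procedure* is any rule, possibly randomized, that computes $\mathcal C_t$ from $S_{t_0},\dots,S_{t-\tau}$ and has $\sup\mathcal C_t<\infty$ almost surely for each input. It may know $L$.

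We call it *window-bounded* if some function $g:\mathbb R^R\to\mathbb R$ satisfies $\sup\mathcal C_t\le g((S_i)_{i\in\mathcal W_t})$ for all $t$. Such a rule may still use the whole history and may extrapolate far beyond the window. Truncated ACI is window-bounded with $g=\max$.

**Main result:** Appendix C proves the following converse to Theorem 1.

**Theorem 3.** *Let $\alpha\le1/8$, and fix $\tau$, $R$, $L$ and a finite procedure.*

*(a) If $R\le c\beta/\alpha$, some process in $\mathcal P(L)$ has $\mathbb P(\mathrm{err}_1=1)\ge2\alpha$. If the procedure is window-bounded, one process has $\mathbb P(\mathrm{err}_t=1)\ge2\alpha$ for all $t$.*

*(b) Whatever the value of $R$, for every sufficiently small $\delta$ there are a horizon $T$ and a process in $\mathcal P(L)$ with*
$$
\mathbb P\big(\Delta([1,T])\ge c\beta\log(1/\delta)\big)\ge\delta.
$$
*If the procedure is window-bounded, then also*
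$$
\sup_{\mathcal P(L)}\mathbb P(D_T\ge c\beta\log T)\longrightarrow1\qquad(T\to\infty).
$$

### 5.2 Delay-to-Memory Scaling

Theorems 1 and 3 identify, up to universal constants, the shortest usable window and the coefficient of the logarithm in the coverage error. With $k=1$, the pooled update attains both for every $r$. The interleaved update attains both for $r\le1$.

| Regime | Error scale $\beta$ | Shortest window $\beta/\alpha$ | Depends on |
|---|---|---|---|
| $r\le\alpha^2$ | $\tau/\alpha$ | $\tau/\alpha^2$ | delay only |
| $\alpha^2\le r\le1$ | $\sqrt{\tau L}$ | $\sqrt{\tau L}/\alpha$ | delay and memory |
| $r\ge1$ | $L$ | $L/\alpha$ | memory only |

For a given $\alpha$, the ratio $r$ determines $\beta/L$, while the memory sets the amplitude. El Halabi and Brandt observe that local coverage error increases with $r$ at each persistence level, but that the curves stay separated across levels. Our law concerns the worst case and does not compute those curves, but it has the same structure.

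### 5.3 Irreversible and Nonstationary Residuals

The dependence on $r$ comes from reversibility. If we keep (1) with $L<\infty$ but allow irreversible chains, Theorem 1(a) holds with $b=k+L$, and Theorem 3 holds with $L$ in place of $\beta$, for every $\tau$. Appendix C, Step 5, gives the changes to the proofs.

The coverage guarantee also degrades gradually outside $\mathcal P(L)$. Under the window condition of Theorem 1(a), every law $\mathbb Q$ of $(S_{t_0},\dots,S_T)$ satisfies
$$
\mathbb E_{\mathbb Q}|\Delta([1,T])|\le\frac1\gamma+2\tau+Cb\Big(1+\inf_{\mathbb P\in\mathcal P(L)}\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)\Big). \tag{10}
$$

## 6 Conclusion

For reversible residuals, ACI does not need infinite intervals. The cost of giving them up is set by $\beta=L\min\{1,\sqrt r,r/\alpha\}$, and no finite procedure pays less. This gives the delay-to-memory ratio a minimax meaning.

The constants are not optimized, so the theorems do not certify a particular practical window length. The assumption is placed on the residuals themselves. GARCH residuals, and the residuals of a forecaster with lagged inputs, need not satisfy it. We also do not know whether the factor $O(1/\alpha)$ in Section 4.4 can be made constant when the memory is unrestricted.

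## A Proofs for Coverage Guarantees with Finite Intervals

### A.1 Concentration of Forced Misses

It suffices to prove (3) for the upper misses $\{S_t>s_{t,R+1-k}\}$. The lower misses follow by negating the residuals, and the Cauchy–Schwarz inequality combines the two bounds.

Append an independent uniform variable $\xi_t$ to each state, and define
$$
V_t=\pi(f>S_t)+\xi_t\,\pi(f=S_t).
$$
Then $V_t$ is uniform on $[0,1]$, and $S_t$ is almost surely a fixed nonincreasing function of $V_t$. An upper miss at $t$ therefore implies
$$
\#\{i\in\mathcal W_t:V_i\le V_t\}<k. \tag{11}
$$

For a bounded nonnegative function $G$ of $(Z_0,\dots,Z_n)$, define its operator on $L^2(\pi)$ by
$$
h\mapsto\mathbb E[G\,h(Z_n)\mid Z_0=\cdot\,],
$$
and let $\|G\|_*$ be the norm of this operator. We use the following elementary properties.

- The norm is monotone and subadditive in $G$, and $\mathbb EG\le\|G\|_*$.
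- For a product of functions of adjacent time segments, the operators compose. This is the Markov property.
- The adjoint operator is the operator of the time-reversed function. This is reversibility.

Throughout, $n=\lceil R/2\rceil$. For $u\in(0,1]$, let $A=\{V\le u\}$, and write $\mathbf 1_A$ also for multiplication by its indicator.

**Step 1: Visits to a level set.** Let $N(u)=\sum_{t=1}^n\mathbf 1\{V_t\le u\}$ and $\lambda_0=1/(16\ell)$. We claim that
$$
\|e^{\lambda_0N(u)}\|_*\le2e^{2\lambda_0nu},\qquad\|e^{-\lambda_0N(u)}\|_*\le2e^{-\lambda_0nu/2}. \tag{12}
$$
This is a bound of the type proved by Lezaud (1998), and we include the argument. If $\ell=R$, it follows from $N(u)\le n\le\ell$.

Otherwise $\ell=L$. Take $\lambda=\pm\lambda_0$, let $M$ be multiplication by $e^{\lambda\mathbf 1_A}$, and put $\nu=e^{2\lambda}-1$. Then
$$
|\nu|\le\frac1{4L},\qquad\nu+L\nu^2\le2\lambda+8L\lambda^2.
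$$
For $h\in L^2(\pi)$, write $Ph=a+h_0$ with $a$ constant and $h_0\perp1$. By (1), $\|h\|^2\ge a^2+(1+2/L)\|h_0\|^2$. Moreover,
$$
\begin{aligned}
\|MPh\|^2&=a^2+\|h_0\|^2+\nu\|\mathbf 1_A(a+h_0)\|^2\\
&\le(1+\nu u)a^2+2|\nu a|\sqrt u\,\|h_0\|+(1+|\nu|)\|h_0\|^2\\
&\le\theta a^2+(1+1/L+|\nu|)\|h_0\|^2,
\end{aligned}
$$
where $\theta=1+u(\nu+L\nu^2)$. Since $\theta\ge1-|\nu|$ and $4|\nu|\le1/L$, the last coefficient is at most $\theta(1+2/L)$. Hence
$$
\|PM\|=\|MP\|\le\sqrt\theta\le e^{u(\lambda+4L\lambda^2)}.
$$
The operator of $e^{\lambda N(u)}$ is $(PM)^n$, so (12) follows.

**Step 2: An operator inequality for records.** Call $t$ a *$d$-record of $[s,t]$* if fewer than $d$ indices $i\in[s,t-1]$ have $V_i\le V_t$. Let $K_t$ be the operator of the indicator that $t$ is a $d$-record of $[0,t]$. Without using (1), we prove
$$
\|K_t\|\le4\sqrt{\frac d{t+1}},\qquad t\ge0. \tag{13}
$$

Put $m=\lfloor t/4\rfloor$, $K=K_{2m}$ and $\Gamma=\sum_{i=0}^mP^{2i}$. A $d$-record of $[0,t]$ is also a $d$-record of $[t-2m,t]$, so
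$$
\|K_t\|\le\|P^{t-2m}K\|\le\|P^{2m}K\|.
$$
On $[-1,1]$ we have $0\le(m+1)x^{2m}\le\sum_{i=0}^mx^{2i}$. The spectral theorem therefore gives $\|P^{2m}K\|\le\|\Gamma K\|/(m+1)$.

Next expand
$$
\Gamma KK^*\Gamma=\sum_{q=0}^{2m}\ \sum_{\substack{i+j=q\\0\le i,j\le m}}P^{2i}KK^*P^{2j}.
$$
For fixed $q$, the inner sum is the operator of a count along the path on $[0,4m+2q]$. The time $2m+2i$ is counted when fewer than $d$ of its $2m$ predecessors, and fewer than $d$ of its $2m$ successors, have a value of $V$ at most its own.

All counted times lie within distance $2m$ of one another. Choose one with the largest value of $V$. It has at most $d-1$ counted times on each side, so the count is at most $2d-1$. This is the counting observation of Chikina, Frieze and Pegden (2017).

Each inner sum thus has norm at most $2d-1$. It follows that $\|\Gamma K\|^2\le(2m+1)(2d-1)\le4(m+1)d$. Since $m+1\ge(t+1)/4$, this proves (13).

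**Step 3: Records inside a level set.** Let $H(u)$ count the times $t\in[1,n]$ that are $d$-records of $[0,t]$ and have $V_t\le u$. We claim that, for a universal $c_1>0$,
$$
\|e^{c_1H(u)/\omega}\|_*\le Ce^{2nu/\ell}. \tag{14}
$$
If $d\ge\ell$, then $\omega=\ell$, and (14) follows from $H(u)\le N(u)$ and (12). Suppose that $d<\ell$, so that $\omega=\sqrt{d\ell}$.

For $0\le t\le n$,
$$
\|\mathbf 1_AP^t\|\le\sqrt u+3e^{-t/\ell}. \tag{15}
$$
When $\ell=L$, this follows from (1) and $\|\mathbf 1_A\Pi\|=\sqrt u$. When $\ell=R$, the right side exceeds one. Retaining the record condition only on the last $\lfloor t/2\rfloor$ steps, and using (13) and (15), gives
$$
\|\mathbf 1_AK_t\|\le C\sqrt{d/t}\,\big(\sqrt u+e^{-t/(2\ell)}\big),\qquad1\le t\le n.
$$
Since $\sum_{t\ge1}t^{-1/2}e^{-xt}\le2/\sqrt x$ for $x>0$,
$$
\sum_{t=1}^ne^{-ut/\ell}\|\mathbf 1_AK_t\|\le C\omega. \tag{16}
$$

For $\lambda>0$, expand $(1+\lambda)^{H(u)}$ as a sum over sets $t_1<\dots<t_j$ of counted times, each with weight $\lambda^j$. If all these times are counted, each $t_i$ is a $d$-record of $[t_{i-1},t_i]$, where we put $t_0=0$ within this step. The indicator of that event has norm at most
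$$
\|K_{t_1}\|\ \prod_{i=2}^j\|\mathbf 1_AK_{t_i-t_{i-1}}\|\ \ \|\mathbf 1_AP^{n-t_j}\|.
$$

First fix the gaps $t_i-t_{i-1}$ for $i\ge2$. Then $m=t_1+n-t_j\le n$ is fixed. Summing the two outer factors over $t_1$ gives at most
$$
\sum_{t=1}^m4\sqrt{d/t}\,\big(\sqrt u+3e^{-(m-t)/\ell}\big)\le C\sqrt d\,\big(\sqrt{nu}+\sqrt\ell\big)=C\omega\big(1+\sqrt{nu/\ell}\big).
$$
For the exponential term we used the rearrangement inequality to replace $m-t$ by $t-1$.

The gaps have total length at most $n$. By (16), the sum of the middle product over all gaps is at most $e^{nu/\ell}(C\omega)^{j-1}$. With $\lambda=c/\omega$ and $c$ small, the sum over $j$ converges, and
$$
\|(1+\lambda)^{H(u)}\|_*\le1+C\big(1+\sqrt{nu/\ell}\big)e^{nu/\ell}.
$$
Since $\log(1+\lambda)\ge\lambda/2$, this proves (14).

**Step 4: Combining blocks.** Cover $[1,T]$ by $p=\lceil T/n\rceil$ blocks $\{jn+1,\dots,(j+1)n\}$. Let $H_j$ be the count of Step 3 for block $j$. Shift this block back by $n+\tau-1$ steps, and let $Q_j$ be the $k$th smallest value of $V$ in the shifted block.

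Because $2n\le R+1$, the shifted block lies in $\mathcal W_t$ for every $t$ in block $j$. Hence (11) implies $V_t<Q_j$. It also implies that $t$ is a $d$-record of $[jn,t]$, because at most $\tau-1$ indices of $[jn,t-1]$ lie outside $\mathcal W_t$. Block $j$ therefore contains at most $H_j(Q_j)$ upper misses.

Put $u_i=\min\{1,i\ell/n\}$, and define
$$
G_j=\max_{i\ge1}\Big\{\frac{c_1H_j(u_i)}\omega-3i\Big\},\qquad U_j=\Big\lceil\frac{nQ_j}\ell\Big\rceil.
$$
Then $c_1H_j(Q_j)/\omega\le G_j+3U_j$. By (14), $\|e^{G_j}\|_*\le C\sum_{i\ge1}e^{-i}\le C$.

If $U_j>i\ge1$, then $i\ell/n<1$, and the shifted block has fewer than $k$ values at most $i\ell/n$. By (12),
$$
\|\mathbf 1\{U_j>i\}\|_*\le2e^{k/(16\ell)-i/32}.
$$
This is also true for $i=0$. Summing over $i$ gives $\|e^{U_j/64}\|_*\le Ce^{k/\ell}$.

The original blocks are adjacent, and so are the shifted blocks. Composing operators yields
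$$
\mathbb Ee^{\sum_jG_j}\le C^p,\qquad\mathbb Ee^{\sum_jU_j/64}\le(Ce^{k/\ell})^p.
$$
Let $N^+$ be the number of upper misses in $[1,T]$. Hölder's inequality with weights $1/193$ and $192/193$ gives
$$
\log\mathbb Ee^{cN^+/\omega}\le C(1+k/\ell)\,p.
$$
Finally, apply Jensen's inequality with the power $\omega/(k+\omega)$. Since $\omega\le\ell$ and $p\le1+2T/R$, we obtain (3). ∎

### A.2 Boundedness of $\alpha_t$

Let $s$ be the last index in $[\tau,t+\tau]$ with $\alpha_s>0$. It exists because $\alpha_\tau=\alpha$. By (4),
$$
\alpha_{t+\tau}=\alpha_s+\gamma\sum_{i=s-\tau+1}^t(\alpha-\mathrm{err}_i).
$$
At most $\tau$ indices in the sum satisfy $i\le s$. Every other index has $\alpha_i\le0$, and hence $\mathrm{err}_i\le F_i$. This proves the lower bound in (6).

For the upper bound, take the last $s$ with $\alpha_s<1$. Every later index has $\mathrm{err}_i=1$ and contributes a negative term. ∎

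### A.3 Long-Term and Local Coverage Guarantees

**Step 1: Reduction to the backlog.** For $I=(t_1,t_2]$, telescoping (4) gives $\Delta(I)=(\alpha_{t_1+\tau}-\alpha_{t_2+\tau})/\gamma$. By (6),
$$
-\Big(\frac1\gamma+2\tau+B_{t_1}\Big)\le\Delta(I)\le\frac1\gamma+2\tau+B_{t_2}. \tag{17}
$$

**Step 2: An exponential moment for the backlog.** Let $C_0\ge2$ be a constant chosen below. Put $m=\lceil C_0b/\alpha\rceil$, which is at most $R$ by assumption. Using only the $m$ most recent residuals of each window can only add forced misses. We may therefore apply Proposition 1 with window length $m$.

The corresponding $\omega$ is at most $\min\{L,\sqrt{dL},\sqrt{dm}\}$. If the minimum defining $b$ equals $d/\alpha$, then $m\le3C_0d/\alpha^2$. In all cases, therefore,
$$
k+\omega\le b':=\sqrt{3C_0}\,b.
$$
By stationarity, the number $N_q$ of forced misses in the $q$ steps ending at $t$ satisfies
$$
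\log\mathbb Ee^{c_2N_q/b'}\le C_2(1+q/m),
$$
where $c_2$ and $C_2$ do not depend on $C_0$. Here $F_t$ is extended to all integer times using the two-sided stationary chain.

Take $q=\lceil b'/\alpha\rceil$. Then $\alpha q\ge b'$ and $q/m\le2\sqrt{3/C_0}$. Grouping the starting points in the definition of $B_t$ gives
$$
B_t\le\sup_{j\ge1}\{N_{jq}-(j-1)b'\}.
$$
Choose $C_0$ large enough that $2C_2\sqrt{3/C_0}\le c_2/2$. Then
$$
\mathbb Ee^{c_2B_t/b'}\le\sum_{j\ge1}e^{C_2+c_2j/2-c_2(j-1)}\le C.
$$
After decreasing the constant in the exponent, Jensen's inequality gives
$$
\mathbb Ee^{cB_t/b}\le2\qquad\text{for all }t. \tag{18}
$$

Markov's inequality and (17) now prove (7). A union bound over $t\le T$ proves (8). Inequality (10) follows from (17), (18) and the entropy inequality
$$
\mathbb E_{\mathbb Q}X\le\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)+\log\mathbb E_{\mathbb P}e^X.
$$

**Step 3: The interleaved update.** Following El Halabi and Brandt (2026), split time into its $\tau$ residue classes. Within each class, (5) is the pooled update with delay one. The subsampled chain has operator $P^\tau$, so it belongs to $\mathcal P(L')$ with $L'=\max\{1,L/\tau\}$.

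The window $\mathcal W_t$ contains the previous $\lceil R/\tau\rceil$ residuals of the class of $t$. A forced miss must fall outside their range. Appendix A.2 and Steps 1–2 therefore apply to each class, with scale
$$
b_0=1+\min\{\sqrt{L'},1/\alpha\}\le\frac{2\max\{\beta,\tau\}}\tau.
$$

Summing (17) over the classes replaces $1/\gamma+2\tau$ by $\tau/\gamma+2\tau$. It also replaces $B_t$ by the sum $\bar B_t$ of the $\tau$ class backlogs at time $t$. By convexity and (18), $\mathbb Ee^{c\bar B_t/(\tau b_0)}\le2$. Part (b) follows as before. ∎

## B Proof of the Interval-Score Bound

**Step 1: Errors at positive levels.** In any stretch $I$, at most $\alpha|I|+1/\gamma+2\tau$ errors occur at times with $\alpha_t>0$. To see this, let $t_1$ and $t_2$ be the first and last such errors. The claim is immediate if $t_2-\tau<t_1$. Otherwise, (4) and (6) give
$$
\sum_{i=t_1}^{t_2-\tau}(\mathrm{err}_i-\alpha)=\frac{\alpha_{t_1+\tau-1}-\alpha_{t_2}}\gamma\le\frac1\gamma+\tau,
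$$
and only $\tau$ further times remain.

**Step 2: Decomposition by thresholds.** Put $a=\alpha/2$. We use the threshold representation of quantile loss (Ehm et al., 2016):
$$
\rho(u,s)=\int_{\mathbb R}\big[(1-a)\mathbf 1\{u\le y<s\}+a\mathbf 1\{s\le y<u\}\big]\,dy.
$$
The interval score equals $[\rho(u,s)+\rho(-l,-s)]/a$. By symmetry, it suffices to compare our upper endpoint $u_t$ with a constant $u^\circ$, separately for each $y$. Let $n_>$ and $n_\le$ count the residuals in $[t_0,T]$ that are above $y$ and at most $y$, respectively.

**Step 3: Thresholds $y\ge u^\circ$.** The constant pays $(1-a)n_>$. If $u_t>y$, then $\mathcal W_t$ contains at least $k$ residuals above $y$. Each residual lies in at most $R$ windows, so there are at most $Rn_>/k$ such times. Our cost is at most
$$
(1-a)n_>+\frac{aR}kn_>\le\Big(1+\frac{\alpha R}k\Big)(1-a)n_>.
$$

**Step 4: Thresholds $y<u^\circ$.** The constant pays $an_\le$. Call $t\in[1,T]$ *bad* if $u_t\le y<S_t$. Select the last bad time $t$, remove the stretch $[t-\tau-R+1,t]$, and repeat. The selected windows are disjoint. Each contains at least $R/2$ residuals at most $y$, because $j_t\le\lceil R/2\rceil$. There are thus at most $2n_\le/R$ stretches.

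The bad times in one stretch fall into three groups.

- At most $\tau$ lie outside $\mathcal W_t$.
- By Step 1, at most $\alpha R+1/\gamma+2\tau$ lie in $\mathcal W_t$ and have a positive level.
- At most $k+\tau-1$ lie in $\mathcal W_t$ and have a nonpositive level. Indeed, if $t'$ is the last of these, then $\mathcal W_{t'}$ contains at most $k-1$ residuals above $y$. Any remaining ones lie in $(t'-\tau,t']$.

Our cost is therefore at most
$$
an_\le+\frac{2n_\le}R\big(\alpha R+k+4\tau+1/\gamma\big)=\Big(5+\frac{4(k+4\tau+1/\gamma)}{\alpha R}\Big)an_\le.
$$
Integrating over $y$ proves (9). ∎

## C Proof of the Lower Bounds

**Step 1: A random walk with refreshment.** Fix a finite $\ell\in[1,L]$ and $\sigma>0$. Define a chain on $[0,1)$ as follows. With probability $1-e^{-1/\ell}$, it *refreshes* to an independent uniform point. Otherwise it adds $\sigma$ times a standard Gaussian, modulo one. The chain is reversible for the uniform law and satisfies (1).

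Refreshes divide time into epochs. On a finite time range, as $\sigma\to0$, the ordering of the states converges almost surely to that of the following *limit model*. Epochs are ordered by i.i.d. uniform heights. Times within an epoch are ordered by a Gaussian random walk.

**Step 2: From records to errors.** Fix a horizon $T$ and $\varepsilon>0$. Take $\sigma$ small and then $M$ large, and let $X_t=1+\lfloor MZ_t\rfloor$. With probability at least $1-\varepsilon/2$, the ordering of $X$ on $[t_0,T]$ agrees with the limit model.

Choose $a_1<\dots<a_M$ recursively. Given $a_1,\dots,a_j$, there are finitely many inputs with these values up to time $T$. Take $a_{j+1}$ so large that, on each such input and at each $t\le T$,
$$
\mathbb P(\sup\mathcal C_t\ge a_{j+1})\le\frac\varepsilon{2T}.
$$
The process $S_t=a_{X_t}$ belongs to $\mathcal P(L)$. Outside an event of probability $\varepsilon$, the procedure errs at every $t\le T$ that ranks above all of $[t_0,t-\tau]$ in the limit model.

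For a window-bounded procedure, instead take $a_{j+1}$ above $a_j$ and above the maximum of $g$ on $\{a_1,\dots,a_j\}^R$. The procedure then errs at every time $t$ for which $X_t>\max_{i\in\mathcal W_t}X_i$, and this event is stationary. It remains to estimate probabilities in the limit model.

**Step 3: Short windows.** Suppose first that $\alpha<1/45$, and take $\ell=\min\{L,R\}$. Let $\zeta$ be the number of steps since the last refresh at time $t$. Then $\mathbb P(\zeta\le\ell)\ge1-e^{-1}$.

Given $\zeta$, the expected number of other epochs meeting $\mathcal W_t$ is at most $1+R/\ell$. By Jensen's inequality, the current epoch is higher than all of them with probability at least $\ell/(3R)$.

Independently, consider the event that the walk at $t$ exceeds its values at times $t-\zeta,\dots,t-\tau$. This is automatic if $\zeta<\tau$. Otherwise, its probability is at least the probability that Brownian motion stays positive on $[\tau,\zeta]$. By Lévy's arcsine law, that probability is
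$$
\frac1\pi\arcsin\sqrt{\tau/\zeta}\ \ge\ \frac1\pi\sqrt{\tau/\zeta}.
$$
Hence $t$ ranks above its whole window with probability at least
$$
\frac{1-e^{-1}}{3\pi}\,\frac\ell R\min\Big\{1,\sqrt{\frac\tau\ell}\Big\}\ge\frac1{15}\min\Big\{1,\sqrt{\frac\tau R},\frac LR,\frac{\sqrt{\tau L}}R\Big\}.
$$
If $R\le c\beta/\alpha$ with $c\le45^{-2}$, this is at least $3\alpha$.

Now suppose that $1/45\le\alpha\le1/8$, and take $\ell=\min\{L,\tau\}$. For small enough $c$, the assumption on $R$ gives $R\le\ell/100$. The window lies in a single epoch with probability at least $0.99$. Independently, a refresh separates it from $t$ with probability at least $1-e^{-1}$. The epoch of $t$ is then higher with probability $1/2$. The product exceeds $0.3>2\alpha$.

In both cases, Step 2 with small $\varepsilon$ proves part (a).

**Step 4: Bursts of errors.** Take $\ell=\min\{L,\tau/\alpha^2\}$, so that $\beta=\min\{\ell,\sqrt{\tau\ell}\}$. Put
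$$
\mu=\min\{1/2,\,4\sqrt{\tau/\ell}\}.
$$
Then $\mu\ge4\alpha$ and $\mu\ell\ge\beta/2$. Define $v>0$ by $2\Phi(v\sqrt\tau)-1=\mu$, where $\Phi$ is the standard normal distribution function. Since $\mu\le1/2$, we have $v\sqrt\tau\le2\mu$, and hence $v^2\le64/\ell$.

Let $E_n$ be the event that all of the following occur.

- There are refreshes at $t_0$ and at $1$, and none at $2,\dots,n$.
- The epoch starting at $1$ is higher than every epoch in $[t_0,0]$.
- At least $\mu n/2$ times $t\le n$ have a walk value above those at all times in $[1,t-\tau]$.

The first two conditions have probability at least $\kappa e^{-n/\ell}$, where $\kappa>0$ does not depend on $n$. The third is independent of them.

To estimate the third, give the walk drift $v$ and extend it to all integer times. The indicator that its value at $t$ exceeds all values up to $t-\tau$ is stationary and ergodic. For a Brownian motion $W$, its mean is at least
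$$
\mathbb P(W_s+vs>0\text{ for all }s\ge\tau)=2\Phi(v\sqrt\tau)-1=\mu,
$$
by time inversion and the reflection principle. Under the drifted law, the third condition therefore holds with probability tending to one.

By the law of large numbers, the likelihood ratio of the driftless law to the drifted law exceeds $e^{-v^2n}$, also with probability tending to one. Thus, for all large $n$,
$$
\mathbb P(E_n)\ge\frac\kappa2e^{-65n/\ell}\ge2e^{-66n/\ell}.
$$
On $E_n$, the times counted in the third condition rank above all of $[t_0,t-\tau]$. Their number exceeds $\alpha n$ by at least $\mu n/4\ge\beta n/(8\ell)$. Taking $T=n=\lfloor\ell\log(1/\delta)/66\rfloor$, and $\varepsilon=\delta$ in Step 2, proves the first claim of part (b).

For the second claim, define $n$ by the same formula with $\delta=T^{-1/2}$. The range $[1,T]$ contains of order $T/\log T$ disjoint translates of $[t_0,n]$. The corresponding translates of $E_n$ are independent, because each begins with a refresh. Each has probability at least $T^{-1/2}$, so one occurs with probability tending to one. The window-bounded version of Step 2 completes the proof. ∎

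**Step 5: Irreversible chains.** For the upper bound in Section 5.3, apply Step 1 of Appendix A.1 to $P^*$, using $\|PM\|=\|MP^*\|$. Replace Steps 2–3 there by $H(u)\le N(u)$. This gives Proposition 1 with $\omega=\ell$, and Appendix A.3 then applies with $b=k+L$.

For the lower bound, replace the Gaussian increments above by the constant $+1$. Condition (1) still holds. With $\ell=\min\{L,R\}$, Step 3 now gives probability at least $\ell/(3R)$, which exceeds $2\alpha$ when $R\le cL/\alpha$. With $\ell=L$, the first two conditions of Step 4 have probability at least $\kappa e^{-n/L}$ and make all $n$ times records. This gives both parts of Theorem 3 with $L$ in place of $\beta$. ∎
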